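# The cost of measuring pairwise interactions in direct search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hooke and Jeeves–DIRECT method of Price, Robertson and Reale looks for partial separability by evaluating the objective on a square for each pair of its $n$ variables. We ask how much of this quadratic cost can be removed when the base point and steps are fixed, function values are exact, and at most $m$ pairs interact, where $n\le m\le\binom n2$.

Every deterministic method needs at least $\min\{\binom n2,(m/33)^{9/5}\}$ evaluations to decide which squares show an interaction, even for smooth strongly convex functions. One evaluation per pair is therefore unavoidable once $m\ge 23n^{10/9}$. In contrast, a randomized method computes the mixed differences of all the squares, each exactly with probability at least $1-\eta$, from $O(m\log(1/\eta))$ evaluations. It needs neither continuity nor a bound on the size of the element functions. The order $\min\{n^2,m\log(1/\eta)\}$ is optimal for $2^{-\sqrt m}\le\eta\le 1/10$. For a real analytic function, and almost every base point and step vector, all interacting pairs are found without error in $O(n+m)$ expected evaluations.

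**keywords:** direct search, partial separability, interaction matrix, non-smooth, lower bounds.

## 1 Introduction

This paper concerns the number of evaluations needed to measure how the variables of a function $f:R^n\to R$ interact. Given a point $x$ and positive steps $h_1,\dots,h_n$, let

$$w_{ij}=f(x+h_ie_i+h_je_j)-f(x+h_ie_i)-f(x+h_je_j)+f(x),\qquad i\ne j. \tag{1}$$

Variables $i$ and $j$ *interact* if (1) is non-zero for some $x$ and $h$. The interacting pairs are the edges of a graph $G$ on $[n]=\{1,\dots,n\}$. If $f$ is a sum of element functions, two variables can interact only when they share an element.

The algorithm HJDIRECT of Price, Robertson and Reale [13] chooses its polling order from a matrix $H$. The entry $H_{ij}$ is $|w_{ij}|$ divided by a small constant plus the range of the four values in (1). Each entry costs an extra evaluation, which does nothing for the search when the pair does not interact. The squares in [13] move with the iterates, whereas we hold $x$ and $h$ fixed. Then $H$ is determined by $W=(w_{ij})$ and the $n+1$ values $f(x)$, $f(x+h_ie_i)$. Computing it pair by pair takes $1+n+\binom n2$ evaluations, which is also the cost of the differential grouping method DG2 [12].

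Savings are known under further assumptions. Sparse Hessians of smooth functions can be approximated from few random samples [3]. Exact results treat $f$ as a multilinear polynomial on the vertices of a box. If this polynomial has $k$ terms and bounded degree, Bshouty and Mazzawi [6] recover it deterministically from $O(k\log n/\log k)$ values, following work of Choi and Kim [8] and Choi, Jung and Kim [7]. For degree $d$, Erginbas et al. [10] use $O(kd\log(n/d))$ values, provided the coefficients do not cancel.

A non-smooth function can have few interacting pairs and still be beyond the reach of these bounds. Consider

$$f(y)=|y_1+y_2-y_3-\dots-y_r-1|$$

with $x=0$ and unit steps. It has $\binom r2$ interacting pairs. On $\{0,1\}^n$ it equals an affine function plus $2y_1y_2\prod_{k=3}^r(1-y_k)$, which has $2^{r-2}$ terms. Its only non-zero mixed difference at $x$ is $w_{12}$, and this disappears if any of $y_3,\dots,y_r$ takes its step.

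We assume only that $G$ has at most $m$ edges, where $n\le m\le\binom n2$. There are two main results.

(a) Deterministic methods need at least $\min\{\binom n2,(m/33)^{9/5}\}$ evaluations (Theorem 12). For $m\ge23n^{10/9}$ they can save at most $n+1$ evaluations over the pairwise procedure.

(b) If each entry of $W$ is allowed to be wrong with probability $\eta$, where $2^{-\sqrt m}\le\eta\le1/10$, then $\Theta(\min\{n^2,m\log(1/\eta)\})$ evaluations are necessary and sufficient (Theorems 7 and 9).

The closest predecessors of (a) are the lower bounds for cover-free families, in particular those of Abdi and Bshouty [1]. They correspond to hiding the example above with $r\approx\sqrt m$. That approach stops at the exponent $3/2$, because $O(r^3\log n)$ random vertices of suitable density detect every such product. We pass this exponent by multiplying the product by a sparse interpolating polynomial.

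Section 2 describes the randomized method, and Section 3 its two subalgorithms. The upper and lower bounds are proved in Section 4. Section 5 discusses their scope, and Section 6 concludes.

## 2 The Algorithm

**Definition 1** *A method is given $n,m,x,h$ and may evaluate $f$ adaptively anywhere in $R^n$, using exact arithmetic. It has* **error** *$\eta$ if, for every $f$ with at most $m$ interacting pairs and every pair $\{i,j\}$, it reports $w_{ij}$ exactly with probability at least $1-\eta$.*

Costs are worst-case numbers of evaluations unless they are called expected. All implied constants are absolute, and $\log$ has base 2. For the upper bounds we may take $m$ larger than any fixed constant, since otherwise all pairs can be evaluated. Put $s=\lceil\sqrt m\rceil$ and $p=1/(4s)$.

After $n+1$ initial evaluations, each value of

$$g(S)=f\Big(x+\sum_{i\in S}h_ie_i\Big)-f(x)-\sum_{i\in S}\big(f(x+h_ie_i)-f(x)\big),\qquad S\subseteq[n],$$

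costs one evaluation. There is a unique expansion

$$g(S)=\sum_{T\subseteq S}c_T. \tag{2}$$

Here $c_T=0$ for $|T|\le1$, and $c_{\{i,j\}}=w_{ij}$. For $|T|\ge2$, $c_T$ is the iterated difference of $f$ in the directions of $T$. Hence $c_T\neq0$ only if $T$ is a clique of $G$.

An edge $e$ is *visible* if $c_e\ne0$. To *test* a pair $e$ is to evaluate $g(e)$ and record the value if it is non-zero. To *subtract* a recorded edge is to remove its term from (2), which needs no evaluations. The edge is then no longer visible, but it remains in $G$.

The method performs independent rounds, each starting from the original $g$. It reports the recorded values, and zero for every other pair. One round is listed in Figure 1. The scale $\Lambda$ always denotes a power of 2 with $1\le\Lambda\le s$.

> 1. Pilot phase: construct a set $V_\Lambda\subseteq[n]$ for each $\Lambda$.
> 2. Bulk phase: for each $\Lambda\ge2$ in turn, run stage $\Lambda$ and then subtract the edges it recorded.
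> 3. Sweep: search for the remaining visible edges.
>
> Abandon the round if it is about to exceed $C_0m$ evaluations.

Figure 1: One round. Here $C_0$ is a sufficiently large absolute constant.

The sweep is responsible for correctness, and the first two phases make it cheap. Two subalgorithms are used. FIND returns variables on which $g$, restricted to subsets of a given set, depends. WEIGH recovers a vector from sums of its entries, given a guess for the non-zero values.

### 2.1 The pilot phase

Draw $L=\lceil m/\log m\rceil$ independent sets, each containing every variable independently with probability $p$. Run FIND on each, and let $F_v$ be the number of runs which return $v$. Set

$$V_\Lambda=\{v: F_v\ge Lp^2s/(4\Lambda^2)\}\quad\text{if }\Lambda<s^{2/5},\qquad V_\Lambda=[n]\quad\text{otherwise.}$$

### 2.2 The bulk phase

In stage $\Lambda$ let

$$D=\lceil s/\Lambda\rceil,\qquad J=\lceil s\Lambda^{9/10}\rceil,\qquad b=\Lambda^5.$$

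Assign each member of $V_\Lambda$ to one of $D$ classes $A$, and also to one of $J$ classes $B$. All choices are uniform and independent. Each pair $(A,B)$ with $|A|,|B|\le b$ is processed as follows.

Put $A^\circ=A\setminus B$. For $A'\subseteq A^\circ$ and $j\in B$ define $y_j(A')=g(A'\cup\{j\})-g(A')$. If $B$ contains no edge, a clique meets $B$ at most once, and so

$$g(A'\cup B')-g(A')=\sum_{j\in B'}y_j(A')\qquad\text{for all }B'\subseteq B. \tag{3}$$

The left side of (3) is used to answer the requests of WEIGH, whether or not $B$ contains an edge.

(i) Use WEIGH with the zero guess to obtain $u=y(A^\circ)$. Let $B_1$ be the support of $u$.

(ii) Label the members of $A^\circ$ with distinct strings of $\log b$ bits, and let $A_r$ contain those whose $r$th bit is 1. For each $r$, use WEIGH with guess $u$ to obtain $y(A_r)$ on $B_1$. Then delete from $B_1$ every $j$ with $y_j(A_r)\notin\{0,u_j\}$.

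(iii) For each remaining $j$, if the bits $y_j(A_r)/u_j$ spell the label of some $i$, test $\{i,j\}$.

Suppose that $B$ contains no edge, that WEIGH makes no error, and that $i$ is the only neighbour of $j\in B$ in $A$. Then $y_j(A')$ equals $c_{\{i,j\}}$ when $i\in A'$, and zero otherwise. Thus $\{i,j\}$ is recorded if it is visible.

### 2.3 The sweep

Distribute the variables outside $V_1$ uniformly and independently among $8s$ bins. Each bin is kept as an ordered list. Then do the following.

(i) Test every pair in $V_1$.

(ii) For each $v\in V_1$ and each bin, run FIND on $v$ followed by that bin's list. Test $v$ with every other variable returned.

(iii) For each two distinct bins, run FIND on their interleaved lists. Test every pair of variables returned.

After each run of FIND, the returned members of bins are moved one at a time to the fronts of their lists.

## 3 The FIND and WEIGH subalgorithms

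Call $v$ *active* in $S$ if $v\in T\subseteq S$ for some $T$ with $c_T\ne0$. An active variable lies in a visible edge inside $S$, or in a triangle of $G$ inside $S$.

FIND is a variant of the binary search for relevant variables of Blum, Hellerstein and Littlestone [5]. Its input is an ordered set $S$, and it starts with $R=\emptyset$. A *trial* draws a uniform subset $X$ of $S$, and forms $X'$ by redrawing the memberships of the variables outside $R$.

Let $X_r$ agree with $X'$ on the first $r$ members of $S$, and with $X$ elsewhere. If $g(X)\ne g(X')$, take the first $r\in\{1,2,4,\dots\}$ with $g(X_r)\ne g(X_0)$. Bisection gives an $\ell\in(r/2,r]$ with $g(X_{\ell-1})\ne g(X_\ell)$, and the $\ell$th member of $S$ is added to $R$. FIND returns $R$ as soon as it has completed $200(|R|+1)$ trials.

**Proposition 2** *FIND returns only active variables. Its cost is $O(1+\sum_{v\in R}\log(2\ell_v))$, where $\ell_v$ is the position of $v$ in $S$. If $S$ contains no clique of size four, then all active variables are returned with probability at least $9/10$.*

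Proof: A variable whose change alters $g$ is active. It is new because $X$ and $X'$ agree on $R$. Doubling and bisection locate it in $O(\log(2\ell_v))$ evaluations.

Suppose $S$ has no clique of size four and an active variable is missing from $R$. Then $g(X)-g(X')$ is a non-zero multilinear polynomial of degree at most three in independent fair bits. Fixing the bits outside a monomial of highest degree shows that it is non-zero with probability at least $1/8$. A premature stop with $|R|=r$ means there were only $r$ successes in $200(r+1)$ such trials. By Chernoff's bound, the total probability of this is at most $\sum_{r\ge0}e^{-25(r+1)/8}<1/10$. □

The next proof follows the coin weighing arguments of [6, 8], which treat large and small supports separately. It uses the following consequence of a theorem of Erdős [9]. If a real vector has at least $a$ non-zero entries, then the sum of a uniformly random subset of its entries is zero with probability at most $a^{-1/2}$.

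**Proposition 3** *Let $b\ge2$ and $y,u\in R^B$, where $|B|\le b$. Suppose $u$ is known and has $k$ non-zero entries. Let $\sigma$ be the unknown number of $j$ with $y_j\notin\{0,u_j\}$. There is a procedure WEIGH which, with probability at least $1-b^{-2}$, returns $y$ after requesting*

$$O(\sigma+k/\log b+b^{1/100})$$

*subset sums of $y$. It requests $O(|B|)$ sums whatever answers it receives.*

Proof: If $b$ is below a suitable constant, request every entry. Otherwise start with $\tau=\lceil k/\log b+b^{1/100}\rceil$. A *candidate* is a vector $z$ with $z_j\in\{0,u_j\}$ for all but at most $\tau$ indices. If $\tau\ge|B|$, request every entry. If not, request $q=1000\tau$ independent uniformly random subset sums. Return a candidate which reproduces them, or double $\tau$ and repeat if there is none. Both cost bounds follow, because $y$ is a candidate once $\tau\ge\sigma$.

We bound the probability that a wrong candidate reproduces the sums for a given $\tau$. Put $a=b^{1/200}$, and call $z$ *far* if it differs from $y$ in at least $a$ entries.

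The candidates lie in at most $b^\tau2^k\le b^{2\tau}$ affine spaces of dimension $\tau$. Fix one, and impose the sums one at a time. While the solution space contains a far vector, select one. The next sum excludes it, and so lowers the dimension, with probability at least $1-a^{-1/2}$. If a far vector survives to the end, there were at most $\tau$ such exclusions. Hence some far candidate survives with probability at most

$$b^{2\tau}2^qa^{-(q-\tau)/2}\le2^{-\tau}$$

for large $b$.

If $z$ is not far, then $z-y$ lies in one of at most $b^a$ coordinate subspaces of dimension at most $a$. A random sum excludes any given non-zero difference with probability at least $1/2$. The same dimension argument, with Hoeffding's inequality, bounds the probability of a non-zero survivor by $b^ae^{-q/8}$. This is at most $2^{-\tau}$ for large $b$, since $\tau\ge a^2$.

Summing both bounds over $\tau\ge b^{1/100}$ gives at most $b^{-2}$. □

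## 4 Complexity Results

### 4.1 Upper bounds

Let $d_v$ be the degree of $v$ in $G$, and let $\nu_v$ be the number of edges at $v$ which are visible at the start of a round. For an edge or triangle $T$, let $\delta(T)$ be the least degree of its vertices, and put

$$\lambda(T)=\log\max\{2,s/\delta(T)\}.$$

The number of triangles with $\delta(T)\le d$ is at most $\sum_{d_v\le d}d_v^2/2\le md$. At most $2s$ vertices have degree above $s$. If $t$ is the number of triangles, it follows that

$$t\le3s^3\qquad\text{and}\qquad\sum_{\text{triangles }T}\lambda(T)=O(s^3). \tag{4}$$

The second estimate holds because at most $ms2^{-r}$ triangles have $\lambda(T)\ge r$, for each $r\ge2$.

Propositions 4–6 describe a round with the cutoff $C_0m$ removed.

**Proposition 4** *The pilot phase has expected cost $O(m)$. With probability at least $0.98$, every $\Lambda$ satisfies*

$$|V_\Lambda|\le6400s\Lambda^{5/2}\qquad\text{and}\qquad\nu_v<s/\Lambda^2\ \text{ for all }v\notin V_\Lambda. \tag{5}$$

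Proof: A run of FIND returns on average at most $2mp^2+3tp^3<1$ variables, so its expected cost is $O(\log m)$. By Markov's inequality, $\sum F_v\le100L$ with probability at least $0.99$. In that case $|V_\Lambda|\le6400s\Lambda^2$ for $\Lambda<s^{2/5}$. For larger $\Lambda$ we have $n\le s^2\le s\Lambda^{5/2}$.

Fix $v$ and a set $U$ of $\min\{\nu_v,s\}$ vertices joined to $v$ by visible edges. For $i\in U$, consider the event that the sampled set $S$ contains $v$, that $S\cap U=\{i\}$, and that $S\setminus\{v,i\}$ contains no edge. These events are disjoint, and each has probability at least $p^2(1-sp-mp^2)\ge11p^2/16$. On each of them $v$ is active and $S$ has no clique of size four. So a run returns $v$ with probability at least $|U|p^2/2$.

If $\nu_v\ge s/\Lambda^2$ and $\Lambda<s^{2/5}$, the mean of $F_v$ is therefore at least twice the threshold defining $V_\Lambda$. That threshold is $\Omega(s^{1/5}/\log m)$. Chernoff's bound and a union bound over $v$ and $\Lambda$ complete the proof. □

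Let $\Phi$ be the sum of $\lambda(e)$ over the edges still visible after the bulk phase.

**Proposition 5** *Fix a pilot outcome satisfying (5). Then the bulk phase has expected cost $O(m)$, and $\mathbb E\Phi=O(m)$. Moreover, an edge $e\subseteq V_\Lambda$ which is visible at the start of stage $\Lambda$ is missed by that stage with probability*

$$O\big(\delta(e)\Lambda/s+1/\Lambda\big). \tag{6}$$

Proof: Processing $(A,B)$ never costs more than $O(1+|B|\log b)$. The classes $B$ which contain an edge have expected total size at most

$$(m/J)(2+|V_\Lambda|/J)=O(s\Lambda^{7/10}).$$

Each is paired with $D$ classes $A$, so together they have expected cost $O(m\Lambda^{-3/10}\log\Lambda)$. For any other pair, some call of WEIGH errs with probability at most $(1+\log b)b^{-2}$. This adds $O(1)$ to that pair's expected cost.

Now suppose that $B$ contains no edge and that no call errs. Let $k$ be the size of the support of $y(A^\circ)$. In step (ii) an index counts towards $\sigma$ at most once, because it is then deleted. By Proposition 3 the pair costs

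$$O(k+b^{1/100}\log b).$$

The second term, summed over at most $DJ$ pairs, gives $O(m\Lambda^{-1/20}\log\Lambda)$. All contributions other than the terms $k$ thus sum to $O(m)$ over the stages.

An index $j$ counted by $k$ has a neighbour in $A$. If it has exactly one, the edge to that neighbour is visible, is recorded, and is subtracted after the stage. This happens at most $2m$ times in the round. The expected number of classes $A$ containing two or more neighbours of $j$ is at most $\min\{D,d_j^2/D\}$. Since $s/\Lambda\le D\le2s/\Lambda$, this sums to $O(d_j)$ over the stages. Summing over $j$ proves the cost bound.

Next let $e=\{i,j\}$ with $d_j=\delta(e)$, and take the classes $A\ni i$ and $B\ni j$. By Section 2.2, $e$ is recorded unless one of four events occurs:

- another neighbour of $j$ lies in $A$, which has probability at most $d_j/D$;
- $B$ contains an edge, which has probability at most $d_j/J+m/J^2$;
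- $|A|$ or $|B|$ exceeds $b$, which has probability $O(\Lambda^{-3/2})$ by Markov's inequality;
- $B$ contains no edge but WEIGH errs, which has probability $O(1/\Lambda)$.

This proves (6).

Finally, for $\Lambda\ge2$ consider the initially visible edges with $\Lambda^{3/2}\le s/\delta(e)<(2\Lambda)^{3/2}$. Their ends have degree above $s/(2\Lambda)^{3/2}$, so there are $O(s\Lambda^{3/2})$ possible ends. By (5), only $O(m\Lambda^{-1/2})$ of these edges have an end outside $V_\Lambda$. By (6), each of the others survives with probability $O(\Lambda^{-1/2})$. The group therefore contributes $O(m\Lambda^{-1/2}\log\Lambda)$ to $\mathbb E\Phi$. Edges in no group have $\lambda(e)\le3/2$. Hence $\mathbb E\Phi=O(m)$. □

**Proposition 6** *The sweep records each visible edge with probability at least $4/5$. If (5) holds, its expected cost is $O(m+\Phi)$.*

Proof: Edges inside $V_1$ are tested directly. For any other visible edge $e$, condition on the bins of its ends and select a run whose set $S$ contains $e$. Every other variable lies in $S$ independently with probability at most $p$. So $S\setminus e$ contains no edge with probability at least $1-mp^2\ge15/16$. In that case $S$ has no clique of size four, and Proposition 2 gives the first claim.

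There are $O(s^2)$ runs of FIND and $O(s^2)$ tests in step (i). The tests in step (ii) are no more numerous than the variables returned. It remains to bound the tests in step (iii) and the searches inside FIND.

*The tests.* Let two given bins together contain $Y_2$ visible edges and $Y_3$ triangles. Their run leads to at most $(2Y_2+3Y_3)^2$ tests. Write $t_v$ and $t_e$ for the numbers of triangles containing $v$ and $e$. Sorting pairs of edges, and pairs of triangles, by their intersections gives

$$\mathbb EY_2^2\le m^2p^4+p^3\sum_{v\notin V_1}\nu_v^2+mp^2,$$

$$\mathbb EY_3^2\le t^2p^6+p^5\sum_vt_v^2+p^4\sum_et_e^2+tp^3.$$

By (5) the first sum is at most $2ms$. Since $t_v\le m$, we have $\sum t_v^2\le3mt$. Since $t_{\{i,j\}}^2\le d_id_j$, we have $\sum t_e^2\le4m^2$. By (4) both moments are $O(1)$, so these tests have expected cost $O(m)$.

*The searches.* We use the move-to-front argument of Bentley et al. [4]. Fix a bin. Put $\bar d_v=\min\{d_v,s\}$, and let $\omega$ be the sum of $\bar d_v$ over the bin. Write out the variables returned from the bin, in the order they are moved. Suppose this sequence has length $M$ and contains $v$ exactly $n_v$ times.

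When $v$ is returned, its position in the ordered set $S$ is at most twice its position in the list. The latter is at most $n$ the first time. Afterwards it is at most the gap since the previous occurrence of $v$ in the sequence. By concavity, the logarithms of these list positions sum to at most

$$\sum_{n_v\ge1}\Big(\log n+n_v\log\frac M{n_v}\Big)\le\sum_{n_v\ge1}\Big(\log n+n_v\log\frac\omega{\bar d_v}\Big).$$

The last step is Gibbs' inequality for the probability vector $(\bar d_v/\omega)$.

At most $2m/\sqrt s$ variables have $d_v\ge\sqrt s$, so their terms $\log n$ total $O(m)$ over all bins. For the other variables, $\log n\le4\log(s/d_v)$. Also $\log(\omega/s)\le\omega/s$. Apart from $O(m)$ in total, each return of a variable $v$ from a bin thus costs

$$O\big(1+\log(s/\bar d_v)+\omega/s\big).$$

Charge this to a visible edge or triangle $T$ with $v\in T\subseteq S$. Each $T$ is charged at most three times in a run, and $\log(s/\bar d_v)\le\lambda(T)$.

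Condition on the bins of the vertices of $T$. This determines which runs contain $T$, and each of those bins has $\mathbb E\omega\le3s+2m/(8s)\le4s$.

An edge lies in at most one run unless its ends share a bin. That has probability $O(1/s)$ and gives $O(s)$ runs. A triangle lies in no run unless two of its vertices share a bin, which has probability $O(1/s)$. It lies in at most one run unless all three do, which has probability $O(1/s^2)$ and gives $O(s)$ runs. The expected number of runs is thus $O(1)$ for an edge and $O(1/s)$ for a triangle. By (4), the expected total charge is

$$O\Big(\Phi+\frac1s\sum_{\text{triangles }T}\lambda(T)\Big)=O(\Phi+m).\qquad\square$$

**Theorem 7** *Let $m\ge n$ and $0<\eta\le1/2$.*

*(a) There is a method with error $\eta$ which uses $O(m\log(1/\eta))$ evaluations. Every non-zero value it reports is correct.*

*(b) If every edge of $G$ has an end of degree at most $m^{1/4}$, this method reports the whole of $W$ correctly with probability at least $1-\eta$.*

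Proof: By Propositions 4–6 and Markov's inequality, $C_0$ can be chosen so that a round is abandoned with probability at most $1/10$. A round therefore records any given visible edge with probability at least $7/10$. Using $\lceil\log(1/\eta)\rceil$ rounds proves (a).

For (b), consider the stages with $s^{2/5}\le\Lambda\le s^{9/20}$. They have $V_\Lambda=[n]$, and there are at least 50 of them when $m$ is large. By (6), each misses a given visible edge with conditional probability $O(s^{-1/20})$. So, when (5) holds, some visible edge survives them all with probability $O(ms^{-5/2})=o(1)$. A single round thus records every visible edge with probability at least $1/2$. □

**Theorem 8** *Let $f$ be real analytic on $R^n$, with $m\ge0$ interacting pairs. For almost every $(x,h)$, the non-zero entries of $W$ correspond exactly to the edges of $G$. Moreover, a randomized method which is not given $m$ computes $W$ without error for almost every $(x,h)$, using $O(n+m)$ expected evaluations.*

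Proof: Each $c_T$ is analytic in $(x,h)\in R^{2n}$. It vanishes when $h_i=0$ for some $i\in T$, and it does not depend on the other steps.

Take any non-empty family of sets $T$ with $c_T\not\equiv0$, and let $T_0$ be a minimal member. Setting $h_i=0$ outside $T_0$ reduces the sum of $c_T$ over the family to $c_{T_0}$. This sum is thus a non-zero analytic function, and it vanishes only on a null set. There are finitely many families. So for almost every $(x,h)$, every edge is visible and no non-empty sum of non-zero coefficients in (2) vanishes.

Now let every trial of FIND use $X=S$ and $X'=R$, and stop when $g(S)=g(R)$. This equality holds exactly when $R$ contains all active variables. The conclusions of Proposition 2 then hold with certainty for every $S$. Consequently any completed round records every visible edge, whatever value of $m$ it used.

Run rounds with the guesses $m_0,2m_0,4m_0,\dots$ until one is completed, where $m_0$ is the larger of $n$ and a suitable constant. Once the guess reaches $m$, each round is completed with probability at least $9/10$. The expected cost is bounded by a geometric series with sum $O(n+m)$. □

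### 4.2 Lower bounds

By translating and scaling, take $x=0$ and $h_i=1$. The *rounding* of $y\in R^n$ is the set $\{k:y_k>1/2\}$. Sets are identified with their indicator vectors.

For $0<\gamma<1/2$, let $\theta_\gamma$ be a $C^\infty$ function equal to 0 on $(-\infty,1/2]$ and to 1 on $[1/2+\gamma,\infty)$. Both lower bounds compare $f_0(y)=\|y\|^2$, for which $W=0$, with perturbations of it. These perturbations have bounded Hessians, so the perturbed function is strongly convex when their coefficient $\varepsilon>0$ is small.

We use Harris's inequality [11]: for independent random bits, the probability that several increasing events all occur is at least the product of their probabilities.

**Theorem 9** *Let $n\le m\le\binom n2$ and $2^{-\sqrt m}\le\eta\le1/10$. Every method with error $\eta$ needs $\Omega(\min\{n^2,m\log(1/\eta)\})$ evaluations. This holds even if $f$ is $C^\infty$ and strongly convex, and the method need only decide whether each $w_{ij}$ is zero.*

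Proof: At least one evaluation is needed, so we may take $m$ large. Suppose the method uses at most $N\le\frac12\binom n2$ evaluations. Choose a pair $e$ uniformly. Put each other variable into $K$ independently with probability $\rho=\sqrt m/(2n)$, and let

$$f_{e,K}(y)=f_0(y)+\varepsilon\prod_{k\in e}\theta_{1/4}(y_k)\prod_{k\in K}\theta_{1/4}(1-y_k).$$

This function has $w_e=\varepsilon$. It has at most $m$ interacting pairs unless $|K|>\sqrt m$, which has probability at most $\exp(-\sqrt m/6)$.

Fix the method's random choices, and let $\mathcal Q$ consist of the roundings of the points it evaluates on $f_0$. Say that the method *misses* if $K$ meets every $S\in\mathcal Q$ which contains $e$. It then gives the same output on $f_0$ and $f_{e,K}$.

We have $e\notin\mathcal Q$ with probability at least $1/2$. Given such an $e$, Harris's inequality shows that a miss has probability at least

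$$\prod_{S\in\mathcal Q,\ S\supsetneq e}\big(1-(1-\rho)^{|S|-2}\big)\ge\exp(-\Psi_e),\qquad\text{where }\Psi_e=\sum_{S\in\mathcal Q,\ S\supsetneq e}\frac2{\rho^2(|S|-2)^2}.$$

Here we used $-\ln(1-\exp(-z))\le1/(\exp(z)-1)\le2/z^2$ for $z>0$. Since $\binom r2\le3(r-2)^2$ for $r\ge3$,

$$\mathbb E\Psi_e\le\frac{6N}{\rho^2\binom n2}\le\frac{96N}m.$$

Conditioning on $e\notin\mathcal Q$ at most doubles this mean. By Jensen's inequality, a miss has probability at least $\frac12\exp(-192N/m)$.

On a miss, the decision about $e$ is wrong for one of the two functions. Averaging over the method's choices gives

$$\exp(-192N/m)\le4\eta+2\exp(-\sqrt m/6)\le\min\{3/5,\ 6\eta^{1/5}\}.$$

Hence $N=\Omega(m\log(1/\eta))$. □

The deterministic bound needs a known fact about standard monomials; see for example [2]. We include its short proof. Write $y_T=\prod_{k\in T}y_k$.

**Proposition 10** *Let $\mathcal A$ be a non-empty family of subsets of $U\subseteq[n]$. There is a family $\mathcal D$ of $|\mathcal A|$ subsets of $U$, closed under taking subsets, such that the monomials $y_T$, $T\in\mathcal D$, span all real functions on $\mathcal A$.*

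Proof: Order the sets $T\subseteq U$ by $\sum_{k\in T}2^k$. Discard $T$ if $y_T$, as a function on $\mathcal A$, is a linear combination of earlier monomials. The monomials which remain form a basis.

Suppose $T$ is discarded and $k\in U\setminus T$. Multiply the relation for $y_T$ by $y_k$, and use $y_k^2=y_k$. This expresses $y_{T\cup\{k\}}$ in terms of earlier monomials. So every superset of a discarded set is discarded. □

**Proposition 11** *Let $\mathcal Q$ be a family of at most $N$ subsets of $[n]$, where $1\le N<\binom n2$. There are a pair $e$ and a multilinear polynomial $P$ such that*

*(a) $P(e)=1$;*

*(b) $P$ vanishes on $\mathcal Q$ and on every set not containing $e$; and*

*(c) at most $33N^{5/9}$ pairs of variables occur together in a monomial of $P$.*

Proof: Let $v_1,\dots,v_n$ be a uniformly random ordering of $[n]$, and put $e=\{v_1,v_2\}$. Let $I_r$ consist of the first $\min\{r,n\}$ variables. Let $Z_r$ count the sets $S\in\mathcal Q$ with $|S|\ge3$ and $S\cap I_r=e$.

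Suppose $\mathcal Q$ has $N_2$ members of size two and $N_3$ larger members. For $2\le r\le n$, the pair $e$ is uniform among the pairs of $I_r$ when $I_r$ is given. Hence $\mathbb EZ_r\le N_3/\binom r2$. This also holds for $r>n$, when $Z_r=0$. The probability that $e\notin\mathcal Q$ is positive, and equals

$$1-N_2\Big/\binom n2\ \ge\ 1-N_2/N\ \ge\ N_3/N.$$

Therefore

$$\mathbb E(Z_r\mid e\notin\mathcal Q)\le2N/(r-1)^2\qquad\text{for all }r\ge2.$$

Take $a=\lceil N^{2/9}\rceil+1$ and $b=\lceil N^{1/3}\rceil+1$. By Markov's inequality, some ordering has

$$e\notin\mathcal Q,\qquad Z_a\le6N^{5/9},\qquad Z_b\le6N^{1/3}.$$

Fix it and put $K=I_a\setminus e$. Let $\mathcal S$ consist of the members of $\mathcal Q$ which contain $e$ and are disjoint from $K$. Since $e\notin\mathcal Q$, we have $|\mathcal S|=Z_a$.

Form $U$ from $I_b\setminus I_a$ by adding one element of $S\setminus e$ for each of the $Z_b$ sets $S\in\mathcal S$ with $S\cap I_b=e$. Then $U$ is disjoint from $I_a$ and meets every member of $\mathcal S$. This combination of random and individually chosen elements is the one used for cover-free families in [1].

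Apply Proposition 10 to $\{\emptyset\}\cup\{S\cap U:S\in\mathcal S\}$. It gives a polynomial $\varphi$ in the variables of $U$, with $\varphi(\emptyset)=1$ and $\varphi(S\cap U)=0$ for all $S\in\mathcal S$. The monomials of $\varphi$ belong to a family $\mathcal D$ which is closed under subsets and has at most $Z_a+1$ members. Any pair occurring in a monomial is itself a member of $\mathcal D$, and so is $\emptyset$. So there are at most $Z_a$ such pairs.

Now set

$$P(y)=y_e\,\varphi(y)\prod_{k\in K}(1-y_k).$$

Clearly $P(e)=1$. A set not containing $e$ annihilates $y_e$. A member of $\mathcal Q$ containing $e$ either meets $K$ or lies in $\mathcal S$. This proves (a) and (b).

At most $b+Z_b$ variables occur in $P$. A pair occurring in one of its monomials either meets $I_a$ or occurs in a monomial of $\varphi$. The number of such pairs is at most

$$a(b+Z_b)+Z_a\le3N^{2/9}\cdot9N^{1/3}+6N^{5/9}=33N^{5/9}.\qquad\square$$

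**Theorem 12** *Let $n\le m\le\binom n2$. Suppose a deterministic method decides whether $W=0$ for every $C^\infty$ strongly convex function with at most $m$ interacting pairs. Then on $f_0$ it uses at least*

$$\min\Big\{\binom n2,\ (m/33)^{9/5}\Big\}$$

*evaluations. In particular it uses at least $\binom n2$ evaluations when $m\ge23n^{10/9}$.*

Proof: The method must make some evaluation. Suppose it makes $N$ evaluations on $f_0$, where $N$ is below the stated bound. Apply Proposition 11 to the roundings of the evaluated points. Choose $\gamma$ so small that no coordinate of any of these points lies in $(1/2,1/2+\gamma)$, and put

$$f(y)=f_0(y)+\varepsilon P\big(\theta_\gamma(y_1),\dots,\theta_\gamma(y_n)\big).$$

At each evaluated point the argument of $P$ is the rounding of that point. So $f=f_0$ there, and the method gives the same answer for both functions. But $f$ has at most $33N^{5/9}\le m$ interacting pairs, and its entry $w_e$ equals $\varepsilon$. This is a contradiction. The last claim follows from $33\cdot2^{-5/9}<23$. □

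## 5 Discussion

For large $n$ and $m=\lceil23n^{10/9}\rceil$, deterministic methods need every one of $\binom n2$ evaluations. For the same functions, a randomized method obtains the entire matrix, with failure probability at most $1/n$, from $O(n^{10/9}\log n)$ evaluations. This follows from Theorem 7(a) with $\eta=1/(nm)$, and Theorem 9 shows that the order is optimal. For arrowhead structures and bands of fixed width, Theorem 7(b) gives the entire matrix with any fixed confidence from $O(n)$ evaluations.

The lower bounds do not rely on the interaction being weak. If convexity is dropped, both proofs work with $f_0=0$ and $\varepsilon=1$. The hidden entry of $H$ is then close to 1. The proofs do use elements involving many variables. Some such feature is necessary, since [6] recovers polynomials of bounded degree with $O(m)$ terms deterministically from $O(m)$ values.

The upper bounds count evaluations only. WEIGH uses exhaustive search and exact equality, and its constants are very large. No claim is made about running time or the effect of rounding errors.

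Two gaps remain. For $n\le m<23n^{10/9}$, the deterministic cost is only shown to lie between the orders $m^{9/5}$ and $n^2$. For general $G$, the cost of obtaining the entire matrix with fixed confidence is only shown to lie between the orders $m$ and $m\log m$.

## 6 Conclusion

Whether the pairwise measurement of interactions in [13] can be substantially improved depends on whether randomization is allowed. At a fixed base point, a deterministic method can save at most $n+1$ evaluations once $23n^{10/9}$ pairs may interact. A randomized method which is correct on each entry with fixed high probability needs only $O(n+m)$ evaluations, for any real-valued objective with at most $m$ interacting pairs. For $n\le m\le\binom n2$ that order cannot be lowered.
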